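# Minimax-Optimal Stochastic Unbalanced Optimal Transport via its Semi-Dual and Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Unbalanced Optimal Transport (UOT) toward a target with $n$ atoms can be solved from a stream of $T$ source samples by minimizing its semi-dual. For a KL source penalty and a $\chi^2$ target penalty, Genans (2026) proved that averaged SGD has asymptotic error $\mathcal O(n/\varepsilon T)$, where $\varepsilon$ is the regularization. We improve this theorem to the minimax rate. Our upper and lower bounds agree up to universal constants for every sample size, regularization, pair of penalty weights and vector of target weights. For probability measures, uniform target weights and equal penalty weights $\rho\ge\varepsilon$, the rate is
$$\rho\,\min\Big\{n^{\frac{\rho-\varepsilon}{\rho+\varepsilon}}/T,\ \ T^{-\varepsilon/\rho}\Big\}.$$
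The factor $1/\varepsilon$ disappears, the growth in $n$ is sublinear, and convergence is uniform in $n$ for any nonnegative cost. The rate is attained in one pass, with $\mathcal O(n)$ memory and work per sample, by dual averaging on the exponentiated potentials.

## 1 Introduction

Unbalanced Optimal Transport replaces the marginal constraints of optimal transport by penalties, so that mass may be created or discarded (Liero et al., 2018; Chizat et al., 2018). When the source measure is continuous or very large, full passes over it are too expensive. The semi-dual is then the natural objective, because it is an expectation over the source and can be minimized from samples (Genevay et al., 2016).

Genans (2026) developed this approach for entropic UOT with a $\chi^2$ target penalty of weight $\rho_2$. The main convergence theorem of that paper concerns Projected Averaged SGD (PASGD). For nearly uniform target weights, it states that
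$$\mathbb E[\mathcal J(\bar{\mathbf g}_T)-\mathcal J^\star]=\mathcal O\Big(\frac{n\rho_2^2}{\varepsilon T}\Big).\tag{1}$$
The bound is asymptotic in $T$, and its constant contains a squared gradient bound that is exponential in $\rho_2$. No lower bound accompanies it.

We determine which of these dependences are necessary. The key observation is that the transport term is an $L^p$ norm of the exponentiated potentials. Its stochastic gradients are therefore nonnegative and bounded in the dual norm. Together with convexity, these two properties give the optimal rate. No smoothness is used.

**Contributions.**

- **A faster, non-asymptotic rate.** We give a one-pass method with no step size to tune and no projection (Theorem 3). In the example of the abstract, its bound improves on (1) by a factor of order at least $(\rho/\varepsilon)\,n^{2\varepsilon/(\rho+\varepsilon)}$. It holds for every $T$ and has a high-probability version.
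- **The minimax rate.** For arbitrary target weights, we identify the minimax error up to universal constants. The same method attains it after adding a data-independent offset (Theorem 4). For nearly uniform weights the rate has a closed form (Corollary 5).
- **Optimal work.** When $\varepsilon$ is at most the source penalty weight and $T$ is large, the number of cost evaluations is also optimal (Theorem 6).

## 2 Background on Unbalanced Optimal Transport

Let $\mu$ be a measure of mass $m\in(0,\infty)$ on a Polish space $\mathcal X$. Let $\nu=\sum_{j=1}^n\beta_j\delta_{y_j}$, with $\beta_j>0$ and total mass $M$. Let $c\ge0$ be a continuous cost.

**Entropic UOT.** For $\varepsilon,\rho_1,\rho_2>0$, the problem is
$$\min_{\Pi\ge0}\ \int c\,d\Pi+\varepsilon\,\mathrm{KL}(\Pi\mid\mu\otimes\nu)+\rho_1\mathrm{KL}(\Pi_1\mid\mu)+\rho_2D_{\chi^2}(\Pi_2\mid\nu).$$
Here $\Pi_1,\Pi_2$ are the marginals of $\Pi$, and $D_{\chi^2}$ is the divergence generated by $\frac12(t-1)^2$.

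**Semi-dual.** Put $r=\rho_1+\varepsilon$, $\alpha=\varepsilon/r$, and
$$Z(x,\mathbf g)=\sum_j\beta_je^{(g_j-c(x,y_j))/\varepsilon},\qquad w_j(x,\mathbf g)=\frac{\beta_je^{(g_j-c(x,y_j))/\varepsilon}}{Z(x,\mathbf g)}.$$
Eliminating the source potential from the dual leaves the minimization over $\mathbb R^n$ of
$$\mathcal J(\mathbf g)=r\int Z(x,\mathbf g)^\alpha\,d\mu(x)+\sum_j\beta_j\Big(\frac{g_j^2}{2\rho_2}-g_j\Big)$$
(Genans, 2026, Section 3.1). This function is strongly convex. We write $\mathbf g^\star$ for its minimizer and $\mathcal J^\star$ for its minimum.

## 3 Entropic UOT Semi-Dual: Exponential Coordinates and Properties

**Setting 1.** The solver knows $\nu,c,m,\varepsilon,\rho_1,\rho_2$ and receives i.i.d. samples $X_1,\dots,X_T$ from $\mu/m$. The weights $\beta_j$ are arbitrary, and $c$ need not be bounded.

Let $b_j=\beta_j/M$. All norms and inner products on $\mathbb R^n$ are weighted by $b$:
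$$\|v\|_p^p=\sum_jb_j|v_j|^p,\qquad\langle v,v'\rangle=\sum_jb_jv_jv_j'.$$
We use the conjugate exponents $p=1/\alpha$ and $q=1/(1-\alpha)=1+\varepsilon/\rho_1$, and the constants
$$C_0=mM^\alpha e^{\rho_2/r},\qquad\Lambda=\frac{Mr^2}{\rho_2},\qquad\lambda=\frac{rC_0}{\Lambda}.\tag{2}$$
The constant $C_0$ is the gradient bound $C_{\rm bound}$ of Genans (2026) with zero margin.

### 3.1 Reformulation and Gradient

To a potential $\mathbf g$ we associate $s=(\rho_2-\mathbf g)/r$ and $u=e^{-s}$, coordinatewise. Let $A_j(x)=e^{-c(x,y_j)/r}\in(0,1]$, and let $\odot$ denote the coordinatewise product.

**Proposition 1 (The Transport Term Is a Norm).** *(Proof in Appendix B.) We have $\mathcal J(\mathbf g)=\Lambda F(u)-M\rho_2/2$, where*
$$F(u)=\mathbb E[f_X(u)]+\tfrac12\|\ln u\|_2^2,\qquad f_x(u)=\lambda\|A(x)\odot u\|_p.$$
*The function $f_x$ is convex. Its gradient $V=V(x,u)$ for the weighted inner product satisfies*
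$$V_j=\frac{m\rho_2\,Z(x,\mathbf g)^\alpha\,w_j(x,\mathbf g)}{r\beta_ju_j}\ge0,\qquad\|V\|_q\le\lambda,\qquad\langle V,u\rangle=f_x(u).\tag{3}$$
*Moreover, $s_j^\star=u_j^\star\,\mathbb E[V_j(X,u^\star)]\ge0$ and $\mathcal J(\mathbf g)-\mathcal J^\star\ge\frac\Lambda2\|s-s^\star\|_2^2$.*

### 3.2 The Linearized Problem

Once $f_x$ is linearized in $u$, the coordinates decouple. Let $\ell(u,v)=uv+\frac12\ln^2u$, and let $W$ be the Lambert function. For $v\ge0$,
$$\Psi(v):=\min_{u>0}\ell(u,v)=W(v)+\tfrac12W(v)^2,\qquad\text{attained at }u=\Psi'(v)=e^{-W(v)}.$$
Thus $\Psi(v)$ is of order $v$ for $v\le1$, and of order $\ln^2(1+v)$ for $v\ge1$.

## 4 Dual Averaging on the Semi-Dual

### 4.1 Algorithm and Convergence

We apply regularized dual averaging (Nesterov, 2009; Xiao, 2010) in the variable $u$, with the target penalty as the regularizer. We use the linearly increasing weights of Lacoste-Julien et al. (2012). Write $S_t=t(t+1)/2$.

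> **Algorithm 1: Exponential Dual Averaging (EDA)**
>
> Input: an offset $\zeta\in\mathbb R_+^n$ (default $\zeta=0$). Set $v_0=0$.
>
> For $t=1,\dots,T$:
> 1. Set $\mathbf g_t=\rho_2-r\,W(\zeta+v_{t-1})$, that is, $u_t=\Psi'(\zeta+v_{t-1})$.
> 2. Draw $X_t$ and compute $V_t=V(X_t,u_t)$ from (3).
> 3. Set $v_t=v_{t-1}+\frac2{t+1}(V_t-v_{t-1})$.
>
> Output: $\bar{\mathbf g}_T=S_T^{-1}\sum_{t\le T}t\,\mathbf g_t$.

**Complexity.** A step uses $n$ cost evaluations and $\mathcal O(n)$ scalar operations, counting $\exp$, $\ln$ and $W$ as such. The memory is $\mathcal O(n)$.

**Convergence.** All our upper bounds follow from one inequality. It involves thresholds $\tau\in\mathbb R_+^n$, which appear only in the analysis. Define
$$\mathcal E(\zeta,\tau)=\sup_{V\ge0,\ \|V\|_q\le\lambda}\ \sum_{j:\,V_j>T\tau_j}b_j\Psi'(\zeta_j)\,V_j\min\{1,V_j/T\},$$
$$\mathcal B(\zeta,\tau)=\sum_jb_j\big[\Psi(\zeta_j)+14\,\Psi'(\zeta_j)\tau_j\big]+12\,\mathcal E(\zeta,\tau).$$

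**Proposition 2 (General Error Bound).** *(Proof in Appendix C.) For all $T\ge1$ and $\zeta,\tau\in\mathbb R_+^n$,*
$$\mathbb E[\mathcal J(\bar{\mathbf g}_T)-\mathcal J^\star]\le\Lambda\,\mathcal B(\zeta,\tau).$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal J(\bar{\mathbf g}_T)-\mathcal J^\star\le2\Lambda\,\mathcal B(\zeta,\tau)+\frac{32\,rC_0\ln(1/\delta)}T.\tag{4}$$

The upper bounds below are proved by bounding $\mathcal B$, so each also holds in the form (4). Let $N=1/\min_jb_j$, which equals $n$ for uniform weights. Set
$$\Delta=\min\Big\{\frac{\lambda\min(n,T)^{1-\alpha}}T,\ \frac{\lambda^2N^{(1-2\alpha)_+}}T,\ \Delta_\infty\Big\},\qquad\Delta_\infty=\begin{cases}\lambda^q\,T^{-\varepsilon/\rho_1}&\text{if }\varepsilon\le\rho_1,\\ \lambda^p/T&\text{if }\varepsilon>\rho_1.\end{cases}$$

**Theorem 3 (Convergence of EDA).** *(Proof in Appendix D.) For every $T\ge1$,*
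$$\mathbb E[\mathcal J(\bar{\mathbf g}_T)-\mathcal J^\star]\le\begin{cases}28\,\Lambda\Delta&\text{if }\zeta=0,\\ 29\,\Lambda\Psi(\Delta)&\text{if }\zeta_j=\Delta\text{ for all }j.\end{cases}$$
*In particular, with $\zeta=0$,*
$$\mathbb E[\mathcal J(\bar{\mathbf g}_T)-\mathcal J^\star]\le\frac{28}T\min\Big\{rC_0\,n^{\frac{\rho_1}{\rho_1+\varepsilon}},\ \ \frac{\rho_2C_0^2}M\,N^{\frac{(\rho_1-\varepsilon)_+}{\rho_1+\varepsilon}}\Big\}.\tag{5}$$

The bound (5) stays finite as $\varepsilon\to0$. Its first term holds for arbitrarily uneven weights and is linear in $C_0$. Its second term is independent of the number of atoms once $\varepsilon\ge\rho_1$. The term $\Delta_\infty$ gives convergence uniformly in $n$ for every $\varepsilon>0$.

*Sketch of Proof.* In each coordinate, the regret is bounded by the movements of $u_t$ multiplied by the gradients. Because the gradients are nonnegative, $u_t$ can increase by at most $\mathcal O(1/t)$ in one step. By telescoping, this also controls its decreases. Gradients below the threshold $T\tau_j$ therefore cost only $\mathcal O(\tau_j)$. The bound $\|V\|_q\le\lambda$ controls the larger gradients in all coordinates at once.

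**Remark.** The bounds in expectation extend to a $\chi^2$ source penalty, with different values of $r$, $\alpha$ and $C_0$ (Appendix H).

### 4.2 The Minimax Rate

For a mass $a>0$, let
$$z(a)=\frac{\lambda a^{\alpha-1}}T,\qquad h(a)=Ta\,W(z(a))^2.$$
For $B\subset\{1,\dots,n\}$, write $b(B)=\sum_{j\in B}b_j$. Define
$$\mathcal R=\max_{B_1,\dots,B_K}\ \min\Big\{\min_ih(a_i),\ \sum_ia_i\Psi(z(a_i))\Big\},\qquad a_i=b(B_i),\tag{6}$$
where the maximum is over all families of $K\ge1$ disjoint nonempty blocks.

Each block can be thought of as a cluster of target atoms fed by one source point. The sum in (6) is the error made when all clusters are hard to estimate. The term involving $h$ accounts for the limited source mass available to make them hard.

**Theorem 4 (Minimax Rate for Arbitrary Weights).** *(Proof in Appendix E.) Fix any $T,\beta,m,\varepsilon,\rho_1,\rho_2$.*

1. *There is an offset $\zeta$, depending only on these parameters, such that for all locations $y_j$, all costs $c\ge0$ and all $\mu$ of mass $m$,*
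$$\mathbb E[\mathcal J(\bar{\mathbf g}_T)-\mathcal J^\star]\le800\,\Lambda\mathcal R.$$
2. *There are distinct points $y_1,\dots,y_n\in\mathbb R$ such that, for $c(x,y)=|x-y|^2$, every possibly randomized estimator $\hat{\mathbf g}(X_1,\dots,X_T)$ satisfies*
$$\sup_{\mu:\ \mu(\mathbb R)=m}\mathbb E[\mathcal J(\hat{\mathbf g})-\mathcal J^\star]\ge\Lambda\mathcal R/5000.$$

Computing the offset does not require solving (6). It takes $\mathcal O(\ln(2N))$ trials, each involving one scalar equation and $\mathcal O(n)$ operations.

**Corollary 5 (Closed Form for Balanced Weights).** *(Proof in Appendix F.) Let $\kappa=\beta_{\max}/\beta_{\min}$. Then $\mathcal R\ge\Psi(\Delta)/(16\kappa)$. Hence, for bounded $\kappa$, the minimax error is of order $\Lambda\Psi(\Delta)$. The default offset $\zeta=0$ attains it whenever $\Delta\le1$.*

For example, take $m=M=1$, uniform weights and $\rho_1=\rho_2=\rho$. If $\varepsilon\le\rho$, then $\lambda\in[0.8,e]$ and $\Lambda\in[\rho,4\rho]$, which gives the rate in the abstract. If $\varepsilon\ge\rho$, the minimax error is of order $\rho/T$.

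### 4.3 Number of Cost Evaluations

EDA makes $nT$ cost evaluations. One might hope to do better by drawing more samples and comparing each with only a few targets. The next theorem excludes this when the cost is a black box.

**Theorem 6 (Optimal Work).** *(Proof in Appendix G.) Suppose the weights are uniform, $\varepsilon\le\rho_1$, and $T\ge\max\{n,\lambda n^{1-\alpha}\}$. Consider a randomized algorithm that may draw any number of samples, but accesses them only through at most $nT$ adaptive queries $c(X_t,y_j)$. On some instance with squared Euclidean cost, its output satisfies*
$$\mathbb E[\mathcal J(\hat{\mathbf g})-\mathcal J^\star]\ge\Lambda\Delta/20000.$$

## Comparison to the literature

**UOT algorithms.** The closest work is Genans (2026), from which we take the objective and the sampling model. An appendix of that paper suggests, without proof, that a rate $\mathcal O(n\rho_2/T)$ may be achievable. That rate follows by combining its gradient bound with the nonsmooth theory of strongly convex SGD (Lacoste-Julien et al., 2012; Rakhlin et al., 2012), so we include it as a second baseline in Table 1. Inserting (3) into that theory would also give the middle term of $\Delta$. Corollary 5 shows that this term alone is not optimal in general.

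*Table 1: Expected objective gap for probability measures and uniform weights. All methods use $\mathcal O(n)$ work per sample.*

| Method | Bound | Validity |
|---|---|---|
| PASGD (Genans, 2026) | $\mathcal O\big(C_0^2\rho_2^2\,n/(\varepsilon T)\big)$ | $T\to\infty$ |
| Generic strongly convex SGD | $\mathcal O(C_0^2\rho_2\,n/T)$ | all $T$ |
| **EDA, $\zeta=0$** | $\mathcal O\big(\min\{C_0r\,n^{1-\alpha},\ C_0^2\rho_2\,n^{(1-2\alpha)_+}\}/T\big)$ | all $T$ |
| **EDA, $\zeta=\Delta$** | $\mathcal O(\Lambda\Psi(\Delta))$ | all $T$ |
| **Any estimator** | $\Omega(\Lambda\Psi(\Delta))$ | all $T$ |

Andrade et al. (2026) bound the sampling error of empirical entropic UOT plans for Lipschitz costs on compact spaces, through a strong convexity constant that is exponentially small in $1/\varepsilon$. Vacher and Vialard (2022) study the stability of the unregularized UOT semi-dual. Gallouët et al. (2026) run projected SGD on an unregularized exponential semi-dual with a Gaussian source. For balanced transport, Genans et al. (2025) prove minimax rates for map estimation by SGD, and Lee et al. (2026) analyze a stochastic Sinkhorn method between finite measures. None of these gives the minimax error for $\mathcal J$.

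**Dual averaging methods.** Formally taking $p=\infty$ and replacing $\frac12\ln^2u$ by $-\ln u$ turns $F$ into the Eisenberg–Gale dual of a linear Fisher market. Dual averaging on that objective is the PACE algorithm of Gao et al. (2021), analyzed without projection by Yang et al. (2024). EDA is its analogue for entropic UOT. Our proofs also use the standard follow-the-leader decomposition, a martingale argument in the style of Kakade and Tewari (2008), and Assouad's method (Tsybakov, 2009). The new ingredients are the thresholded regret bound (Lemma 8) and the block construction that matches it for all weights.

## 5 Conclusion

We have determined, up to universal constants, how accurately the KL–$\chi^2$ semi-dual can be minimized from $T$ samples, and attained that accuracy in one pass. We have not optimized the constants.

The lower bounds use well-separated clusters, so faster rates remain possible under geometric assumptions such as a smooth cost on a fixed low-dimensional domain. We prove no lower bound for the $\chi^2$ source penalty, and we do not address the full-batch problem.

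## Appendix A. Nomenclature and Elementary Bounds

| Symbol | Meaning |
|---|---|
| $b_j$, $N$ | normalized target weights, and $1/\min_jb_j$ |
| $s$, $u$ | $(\rho_2-\mathbf g)/r$ and $e^{-s}$ |
| $\Lambda$, $\lambda$ | scale of the objective and gradient bound, see (2) |
| $\zeta$, $\tau$ | offset of the algorithm and thresholds of the analysis |
| $z(a)$, $h(a)$ | $\lambda a^{\alpha-1}/T$ and $Ta\,W(z(a))^2$ |

The conditions $\varepsilon\le\rho_1$, $\alpha\le\frac12$ and $q\le2$ are equivalent.

**The functions $W$ and $\Psi$.** Both are increasing and concave on $\mathbb R_+$ and vanish at $0$. We have $\Psi'\le1$ and $v\Psi'(v)=W(v)\le\Psi(v)\le v$. Since $W'(v)=1/(v+e^{W(v)})$ and $1\le e^{W(v)}\le1+v$,
$$\frac1{1+2v}\le W'(v)\le\frac1{1+v}.\tag{7}$$
Also $W(v)=ve^{-W(v)}\ge v/(1+v)$, which gives
$$W(v)\ge\tfrac v2\ \text{ for }v\le1,\qquad W(v)\ge\tfrac12\ \text{ and }\ \Psi(v)\le\tfrac52W(v)^2\ \text{ for }v\ge1.\tag{8}$$

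**The function $h$.** We have $h(a)\to0$ as $a\to0$, and
$$\frac{d\ln h}{d\ln a}=1-\frac{2(1-\alpha)}{1+W(z(a))}\in(2\alpha-1,\,1).$$
This derivative decreases in $a$, so the superlevel sets of $h$ are intervals. If $q>2$, then $h$ increases to infinity. The bound on the derivative and the concavity of $\Psi$ give, for $a\le a'\le La$,
$$h(a')\ge h(a)/L,\qquad\Psi(z(a'))\ge\Psi(z(a))/L.\tag{9}$$

**Lemma 7 (Tail Bounds).** *Let $V\ge0$ with $\|V\|_q\le\lambda$. Let $a>0$ and $z=z(a)$.*

1. *$V_j\le Tz(b_j)$ for every $j$.*
2. *$\sum_{V_j>Tz}b_jV_j\le Taz$.*
3. *If $q\ge2$, then $\frac1T\sum_{V_j>Tz}b_jV_j^2\le Taz^2$. Also $\frac1T\sum_{j\in B}b_jV_j^2\le Taz^2$ whenever $b(B)=a$.*
4. *If $q\le2$, then $\frac1T\sum_{V_j\le Tz}b_jV_j^2\le Taz^2$. Also $\sum_jb_jV_j\min\{1,V_j/T\}\le\lambda^qT^{1-q}$.*

*Proof.* Since $Tz(a)=\lambda a^{-1/q}$, we have $\sum_jb_jV_j^q\le\lambda^q=a(Tz)^q$. Taking $a=b_j$ gives item 1. Item 2 and the first parts of items 3 and 4 follow from $V_j^k\le V_j^q(Tz)^{k-q}$, which holds with $k=1$ or $k=2$ on the respective ranges. The second part of item 3 is Hölder's inequality. The second part of item 4 follows from $\min\{1,t\}\le t^{q-1}$. ∎

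## Appendix B. Proof of Proposition 1: The Transport Term Is a Norm

Since $r/\varepsilon=p$, we have $Z=Me^{\rho_2/\varepsilon}\|A\odot u\|_p^p$. Hence $rmZ^\alpha=rC_0\|A\odot u\|_p=\Lambda f_x(u)$. Completing the square,
$$\sum_j\beta_j\Big(\frac{g_j^2}{2\rho_2}-g_j\Big)=\frac\Lambda2\|s\|_2^2-\frac{M\rho_2}2.$$
This proves the formula for $\mathcal J$.

The function $f_x$ is a norm, hence convex, with gradient
$$V_j=\lambda A_j\Big(\frac{A_ju_j}{\|A\odot u\|_p}\Big)^{p-1}.$$
The statements in (3) follow from $w_j=b_j(A_ju_j)^p/\|A\odot u\|_p^p$, $A_j\le1$ and $(p-1)q=p$.

The identity for $s^\star$ is the stationarity condition of $F$. Finally, $Z^\alpha$ is the exponential of a convex function of $s$. So $F$ is $1$-strongly convex in $s$ for $\|\cdot\|_2$, which gives the last inequality. ∎

## Appendix C. Proof of Proposition 2: General Error Bound

**Lemma 8 (Scalar Regret).** *Let $\zeta,\tau,V_1,\dots,V_T$ be nonnegative numbers, and define $v_t,u_t$ as in Algorithm 1. For every $u>0$,*
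$$\frac1{S_T}\sum_{t=1}^Tt\,[\ell(u_t,V_t)-\ell(u,V_t)]\le\Psi(\zeta)+\Psi'(\zeta)\Big[14\tau+\frac{12}T\sum_{t:\,V_t>T\tau}V_t\min\{1,V_t/T\}\Big].$$

*Proof.* Put $\bar u=\Psi'(\zeta)$, $d_t=u_t-u_{t+1}$ and $Q=\sum_{t:\,V_t>T\tau}V_t\min\{T,V_t\}$. Note that $0<u_t\le\bar u$.

**Decomposition.** We have $S_tv_t=S_{t-1}v_{t-1}+tV_t$, and $\ell$ is affine in its second argument. Therefore
$$t\,\ell(u_t,V_t)\le t\,\ell(u_t,\zeta+V_t)=S_t\,\ell(u_t,\zeta+v_t)-S_{t-1}\Psi(\zeta+v_{t-1}).$$
By concavity of $\Psi$,
$$\ell(u_t,\zeta+v_t)=\Psi(\zeta+v_{t-1})+u_t(v_t-v_{t-1})\le\Psi(\zeta+v_t)+d_t(v_t-v_{t-1}).$$
Summing over $t$ and using $S_t(v_t-v_{t-1})=t(V_t-v_{t-1})$ gives
$$\sum_tt\,\ell(u_t,V_t)\le S_T\Psi(\zeta+v_T)+R,\qquad R:=\sum_tt\,d_t(V_t-v_{t-1}).$$
By subadditivity, $\Psi(\zeta+v_T)\le\Psi(\zeta)+\ell(u,v_T)$. Also $S_T\ell(u,v_T)=\sum_tt\,\ell(u,V_t)$. Since $S_T\ge T^2/2$, it remains to prove
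$$R\le\bar u\,(7T^2\tau+6Q).\tag{10}$$

**Stability.** By (7), the function $v\mapsto(1+v)\Psi'(\zeta+v)$ is nondecreasing. So for $0\le v\le v'$,
$$0\le\Psi'(\zeta+v)-\Psi'(\zeta+v')\le\bar u\,\frac{v'-v}{1+v'}.\tag{11}$$

**Steps with $V_t<v_{t-1}$.** Here $d_t\le0$. Since $V_t\ge0$, we have $v_{t-1}-v_t\le2v_{t-1}/(t+1)$. By (11),
$$t|d_t|\le2\bar u\,\frac{v_{t-1}}{1+v_{t-1}}\le2\bar u.\tag{12}$$
Such a step contributes at most $2\bar uH(v_{t-1})$ to $R$, where $H(v)=v^2/(1+v)$.

The function $H$ is convex, so $H(v_t)\le S_t^{-1}\sum_{i\le t}iH(V_i)$. We also have $\sum_{t\ge i}S_t^{-1}=2/i$ and $H(v)\le\min\{v,v^2\}$. Hence
$$\sum_{t\le T}H(v_{t-1})\le2\sum_{t\le T}H(V_t)\le2(T^2\tau+Q).$$
These steps contribute at most $4\bar u(T^2\tau+Q)$ in total.

**Steps with $V_t\ge v_{t-1}$.** Here $d_t\ge0$, and the step contributes at most $t\,d_tV_t$. Summation by parts gives
$$\sum_{t\le T}t\,d_t=\sum_{t\le T}u_t-Tu_{T+1}\le T\bar u.$$
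With (12), this yields $\sum_tt\,(d_t)_+\le3T\bar u$. So the steps with $V_t\le T\tau$ contribute at most $3\bar uT^2\tau$.

For the remaining steps, (11) gives $t\,d_t\le\bar u\min\{t,2V_t\}$, so they contribute at most $2\bar uQ$. Adding the three contributions proves (10). ∎

**Bound in expectation.** Define
$$G_t=F(u_t)-F(u^\star),\qquad Y_t=f_{X_t}(u_t)-f_{X_t}(u^\star),\qquad\widehat G_t=Y_t+\tfrac12\|s_t\|_2^2-\tfrac12\|s^\star\|_2^2.$$
By convexity, $Y_t\le\langle V_t,u_t-u^\star\rangle$. Apply Lemma 8 in each coordinate, sum with weights $b_j$, and use (3). For every sample sequence, this gives
$$S_T^{-1}\sum_tt\,\widehat G_t\le\mathcal B(\zeta,\tau).\tag{13}$$
Let $\mathbb E_t$ denote expectation given $X_1,\dots,X_{t-1}$. Then $\mathbb E_t\widehat G_t=G_t$. Convexity of $\mathcal J$ in $\mathbf g$ gives
$$\mathcal J(\bar{\mathbf g}_T)-\mathcal J^\star\le\Lambda S_T^{-1}\sum_tt\,G_t.\tag{14}$$
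Taking expectations in (13) and (14) proves the first claim.

**A variance bound.** We show that $\mathbb E_tY_t^2\le4\lambda G_t$. Drop the index $t$. Both $u$ and $u^\star$ lie in $(0,1]^n$, so $|Y|\le\lambda$.

Let $V^\star=V(X,u^\star)$ and $v^\star=\mathbb EV^\star$. Write $Y=\langle V^\star,u-u^\star\rangle+D$. By (3) and convexity, $D=f_X(u)-\langle V^\star,u\rangle\in[0,\lambda]$. Put $\xi_j=s_j^\star-s_j$. Using $v_j^\star u_j^\star=s_j^\star$,
$$G=\mathbb ED+\sum_jb_jE_j,\qquad E_j=s_j^\star(e^{\xi_j}-1-\xi_j)+\tfrac12\xi_j^2.$$
The quantity $v_j^\star(u_j-u_j^\star)^2=s_j^\star u_j^\star(e^{\xi_j}-1)^2$ is at most $2E_j$:

- If $\xi_j\le0$, it is at most $s_j^\star e^{-s_j^\star}\xi_j^2\le\xi_j^2$.
- If $\xi_j\ge0$, then $u_j^\star\le e^{-\xi_j}$, so it is at most $s_j^\star(e^{\xi_j}+e^{-\xi_j}-2)\le2s_j^\star(e^{\xi_j}-1-\xi_j)$.

By Cauchy–Schwarz and $\|V^\star\|_1\le\lambda$,
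$$\mathbb EY^2\le2\lambda\sum_jb_jv_j^\star(u_j-u_j^\star)^2+2\lambda\,\mathbb ED\le4\lambda G.$$

**Bound in probability.** Let $\eta_t=t/(8\lambda T)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t\,e^{\eta_t(G_t-\widehat G_t)}\le e^{\eta_t^2\,\mathbb E_tY_t^2}\le e^{\eta_tG_t/2}.$$
So $\exp\sum_t\eta_t(G_t/2-\widehat G_t)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tt\,G_t\le2\sum_tt\,\widehat G_t+16\lambda T\ln(1/\delta).$$
Combining this with (13), (14) and $\Lambda\lambda=rC_0$ gives (4). ∎

## Appendix D. Proof of Theorem 3: Convergence of EDA

Let $\Gamma(\tau)=\sum_jb_j\tau_j+\mathcal E(0,\tau)$. For a constant offset $\zeta$,
$$\mathcal B(\zeta,\tau)\le\Psi(\zeta)+14\Psi'(\zeta)\Gamma(\tau).$$
It suffices to find $\tau$ with $\Gamma(\tau)\le2\Delta$. Then $\zeta=0$ gives $\mathcal B\le28\Delta$, and $\zeta=\Delta$ gives $\mathcal B\le\Psi(\Delta)+28W(\Delta)\le29\Psi(\Delta)$.

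Each term of $\Delta$ is covered by one of the following choices.

- **$\tau_j=z(b_j)$.** By Lemma 7(1), $\mathcal E=0$. So $\Gamma=\frac\lambda T\sum_jb_j^\alpha\le\lambda n^{1-\alpha}/T$.
- **$\tau_j=z(1/T)=\lambda T^{-\alpha}$.** By Lemma 7(2), $\Gamma\le2\lambda T^{-\alpha}$.
- **$\tau=0$, for $q\le2$.** Lemma 7(1) and 7(4) with $a=1/N$ give $\Gamma\le\lambda^2N^{1-2\alpha}/T$. Lemma 7(4) also gives $\Gamma\le\lambda^qT^{1-q}=\Delta_\infty$.
- **$\tau=0$, for $q>2$.** Lemma 7(3) with $B=\{1,\dots,n\}$ gives $\Gamma\le\lambda^2/T$.
- **$\tau_j=z(\lambda^{-p})=\lambda^p/T$, for $q>2$.** Lemma 7(3) gives $\Gamma\le2\lambda^p/T=2\Delta_\infty$. ∎

## Appendix E. Proof of Theorem 4: Minimax Rate for Arbitrary Weights

### E.1 Upper bound

For each level $\theta>0$, we construct an offset $\zeta$ with two properties:

- **(a)** $\mathcal E(\zeta,\zeta)\le12\theta$.
- **(b)** If $\theta>2\mathcal R$, then $\sum_jb_j\Psi(\zeta_j)\le\frac72\theta$.

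Let $a_c=(\lambda/T)^q$, so that $z(a_c)=1$.

**Case 1: $q\le2$ and $h(a_c)<\theta$.** Take $\zeta=0$. Property (b) is trivial. By Lemma 7(4) and (8), $\mathcal E\le Ta_c\le4h(a_c)<4\theta$.

**Case 2: $q>2$ or $h(a_c)\ge\theta$.** By Appendix A, $\{a>0:h(a)\ge\theta\}$ is a nonempty interval. Its endpoints satisfy $0<a_-\le a_+\le\infty$, and $h=\theta$ at each finite endpoint. If $q>2$, then $a_+=\infty$. If $q\le2$, then $a_-\le a_c\le a_+$.

Collect the atoms with $b_j<a_-$ greedily into groups of mass in $[a_-,2a_-)$. This leaves a possibly empty remainder of mass $a_0<a_-$. Define
$$\zeta_j=\begin{cases}z(b_j)&\text{if }a_-\le b_j\le a_+,\\ 0&\text{if }b_j>a_+,\\ z(a_-)&\text{if }j\text{ is in a group},\\ z(a_0)\,\mathbf 1\{z(a_0)\ge1\}&\text{if }j\text{ is in the remainder}.\end{cases}$$

*Proof of (a).* We bound the contribution of each of these four classes to $\mathcal E(\zeta,\zeta)$.

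The first class contributes nothing, by Lemma 7(1).

If the second class is nonempty, then $q\le2$ and $z(a_+)\le1$. Its atoms satisfy $V_j\le Tz(a_+)$. By Lemma 7(4) and (8), it contributes at most $Ta_+z(a_+)^2\le4\theta$.

For the third class put $a=a_-$, and for the fourth put $a=a_0$. In both cases $h(a)\le\theta$.

- If $z(a)\ge1$, Lemma 7(2) and (8) bound the contribution by $\Psi'(z(a))\,Ta\,z(a)=TaW(z(a))\le2h(a)$.
- If $z(a)<1$, then $a_c<a\le a_-$, which forces $q>2$. The first part of Lemma 7(3) applies to the third class, and the second part to the fourth. With (8), they bound the contribution by $Ta\,z(a)^2\le4h(a)$.

The total is at most $12\theta$.

*Proof of (b).* Consider the family formed by the singletons of the first class and by the groups, and let $a_i$ be their masses. By (9), $h(a_i)\ge\theta/2>\mathcal R$ for every $i$. The definition (6) then forces $\sum_ia_i\Psi(z(a_i))\le\mathcal R$.

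By (9) again, the first and third classes contribute at most $2\mathcal R<\theta$ to $\sum_jb_j\Psi(\zeta_j)$. The second class contributes nothing. By (8), the remainder contributes at most $\frac52h(a_0)/T\le\frac52\theta$. This proves (b).

**Choice of the level.** Start from $\theta_0=\min\{h(1),\Psi(z(1))\}$. Taking a single block in (6) shows that $0<\theta_0\le\mathcal R$. Double $\theta$ until $\sum_jb_j\Psi(\zeta_j)\le\frac72\theta$. By (b), this stops at some $\theta\le4\mathcal R$. Since $\zeta_j\Psi'(\zeta_j)\le\Psi(\zeta_j)$,
$$\mathcal B(\zeta,\zeta)\le15\cdot\tfrac72\theta+144\,\theta\le800\,\mathcal R.$$
Proposition 2 now gives the upper bound.

For the number of trials, (9) gives $h(a_i)\le Nh(1)$ and $a_i\Psi(z(a_i))\le\Psi(z(1))$ for any block. There are at most $n\le N$ blocks, so $\mathcal R\le N\theta_0$. Hence there are $\mathcal O(\ln(2N))$ trials. ∎

### E.2 Lower bound

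**Block instances.** Let $B_1,\dots,B_K$ be disjoint blocks with masses $a_i$, and put $z_i=z(a_i)$. Let $\mu=mP$, where $P$ is a probability on points $x_0,\dots,x_K$. We first treat the limiting case $A(x_0)=0$ and $A(x_i)=\mathbf 1_{B_i}$, and pass to a finite cost at the end.

Let $\bar s_i$ be the $b$-weighted mean of $s$ on $B_i$. Jensen's inequality and $\lambda a_i^\alpha=Ta_iz_i$ give
$$F(u)\ge\sum_ia_i\Big[Tz_iP(x_i)\,e^{-\bar s_i}+\tfrac12\bar s_i^2\Big].$$
Equality holds when $s$ is constant on each block and zero elsewhere. So the minimizer is
$$s_j^\star=W\big(Tz_iP(x_i)\big)\ \text{ for }j\in B_i,\qquad s_j^\star=0\ \text{ outside the blocks}.$$

**Assouad's inequality.** For $\sigma\in\{0,1\}^K$, let $P_\sigma(x_i)$ equal $\pi_i$ if $\sigma_i=1$ and $\pi_i'$ otherwise. The point $x_0$ carries the remaining mass. Let $s^\sigma$ be the corresponding minimizer, and put
$$\omega_i=W(Tz_i\pi_i)-W(Tz_i\pi_i').$$
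Let $\mathrm{TV}_i$ be the total variation distance between the laws of the observations, averaged over the pairs $\sigma,\sigma'$ that differ only at $i$.

For such a pair and $j\in B_i$, any $\hat s$ satisfies $(\hat s_j-s_j^\sigma)^2+(\hat s_j-s_j^{\sigma'})^2\ge\omega_i^2/2$. Integrating against the minimum of the two laws and summing over $j$ gives
$$2^{-K}\sum_\sigma\mathbb E_\sigma\|\hat s-s^\sigma\|_2^2\ge\frac14\sum_ia_i\omega_i^2\,(1-\mathrm{TV}_i).\tag{15}$$

**Choice of the probabilities.** Take a family attaining the maximum in (6), and set
$$\pi_i=\begin{cases}1/(8T)&\text{if }z_i\ge1,\\ \min\{1/(Tz_i),\,1/4\}&\text{if }z_i<1,\end{cases}\qquad\sqrt{\pi_i'}=\sqrt{\pi_i}-\frac1{\sqrt{8T}}\ge0.$$

If $z_i\ge1$, then $\omega_i=W(z_i/8)\ge W(z_i)/8$. Therefore $a_i\omega_i^2\ge\pi_ih(a_i)/8$. By (8), also $\omega_i^2\ge\Psi(z_i)/160$.

If $z_i<1$, then $Tz_i\pi_i\le1$ and $\pi_i-\pi_i'\ge\sqrt{\pi_i/(8T)}$. By (7), $W'\ge\frac13$ on $[0,1]$, so $\omega_i^2\ge Tz_i^2\pi_i/72$. Therefore $a_i\omega_i^2\ge\pi_ih(a_i)/72$. If moreover $\pi_i<\frac14$, then $\omega_i^2\ge z_i/72\ge\Psi(z_i)/72$.

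We now distinguish two cases.

- If $\sum_i\pi_i<\frac14$, keep all blocks. Then $\sum_ia_i\omega_i^2\ge\frac1{160}\sum_ia_i\Psi(z_i)\ge\mathcal R/160$.
- Otherwise, keep the shortest initial segment of blocks with $\sum_i\pi_i\ge\frac14$. Then $\sum_ia_i\omega_i^2\ge\frac1{288}\min_ih(a_i)\ge\mathcal R/288$.

Each $\pi_i$ is at most $\frac14$. So in both cases the retained blocks have $\sum_i\pi_i\le\frac12$, and $P_\sigma(x_0)\ge\frac12$.

**Indistinguishability.** If $\sigma,\sigma'$ differ only at $i$, then
$$\sum_x\Big(\sqrt{P_\sigma(x)}-\sqrt{P_{\sigma'}(x)}\Big)^2\le\frac1{8T}+\frac{(\pi_i-\pi_i')^2}2\le\frac{1+2\pi_i}{8T}\le\frac1{4T}.$$
This squared Hellinger distance is subadditive over products and bounds the squared total variation. So $\mathrm{TV}_i\le\frac12$ for $T$ samples. The right side of (15) is therefore at least $\mathcal R/2304$.

**Passing to the quadratic cost.** Put $x_i=iL\in\mathbb R$. Place the atoms of each retained block $B_i$ at distinct points within $1/L$ of $x_i$. Place all other atoms at distinct points within $1/L$ of $-L$.

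As $L\to\infty$, the vectors $A(x_i)$ converge to the limiting ones. So, for each $\sigma$, the objective $F^L$ converges to $F$ uniformly on $(0,1]^n$, which contains both minimizers. Both functions are $1$-strongly convex in $s$, hence
$$\|s^{\sigma,L}-s^\sigma\|_2^2\le2\sup_{(0,1]^n}|F^L-F|\longrightarrow0.$$
The law of the observed indices does not depend on $L$. By Minkowski's inequality, there is an $L$ for which every estimator has
$$\max_\sigma\mathbb E_\sigma\|\hat s-s^{\sigma,L}\|_2^2\ge\mathcal R/2500.$$
The last inequality of Proposition 1 then gives the bound $\Lambda\mathcal R/5000$. ∎

## Appendix F. Proof of Corollary 5: Closed Form for Balanced Weights

Fix a real $k\in[1,N]$. Every weight is at most $\kappa/N\le\kappa/k$. Greedy grouping therefore gives at least one block, with all block masses in $[1/k,2\kappa/k]$ and a remainder of mass less than $1/k$. The blocks cover mass at least $\frac12$. By (9),
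$$\mathcal R\ge\frac1{4\kappa}\min\Big\{\frac TkW(z)^2,\ \Psi(z)\Big\},\qquad z=\frac{\lambda k^{1-\alpha}}T.$$
It suffices to choose $k$ so that this minimum is at least $\Psi(\Delta)/4$.

**If $\Delta\ge1$,** take $k=\min\{N,T\}$. Then $z\ge\Delta\ge1$ and $T/k\ge1$, and (8) gives the claim.

**If $\Delta<1$,** then $\lambda<T$, since otherwise all three terms of $\Delta$ are at least $1$. By (8), it suffices to find $k$ with $\Delta\le z\le1$ and $Tz^2/k\ge\Delta$. Note that $Tz^2/k=\lambda^2k^{1-2\alpha}/T$.

- For $\alpha\le\frac12$, take $k=\min\{N,(T/\lambda)^q\}$, so that $z\le1$. If $k=N$, the two lower bounds follow from the definition of $\Delta$. Otherwise $z=1$ and $Tz^2/k=\Delta_\infty$.
- For $\alpha>\frac12$ and $\lambda\le1$, take $k=1$. Then $1\ge z\ge Tz^2=\lambda^2/T\ge\Delta$.
- For $\alpha>\frac12$ and $\lambda>1$, take $k=\min\{N,(T/\lambda)^q,\lambda^p\}$. Then $z=\min\{\lambda N^{1-\alpha}/T,\,1,\,\Delta_\infty\}\ge\Delta$, and $Tz^2/k=\lambda k^{-\alpha}z\ge z$.

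The remaining claims follow from Theorems 3 and 4, and from $\Psi(\Delta)\ge\Delta/2$ for $\Delta\le1$. ∎

## Appendix G. Proof of Theorem 6: Optimal Work

Let $x_0,\dots,x_n$ be the vertices of a regular simplex of side $L$, and let $y_j=x_j$. A query $(t,j)$ reveals only whether $X_t=x_j$. We use the instances of Appendix E.2 with singleton blocks, $z=z(1/n)\le1$, and
$$\pi=\min\Big\{\frac1{Tz},\frac1{2n}\Big\},\qquad\pi'=(1-\eta)\pi,\qquad\eta^2=\frac1{64T\pi}.$$
The assumptions give $T\pi\ge\frac12$, so $\eta\le\frac12$. By (7) and $\alpha\le\frac12$,
$$\omega^2\ge\frac{(Tz\eta\pi)^2}9=\frac1{576}\min\Big\{z,\frac{Tz^2}{2n}\Big\}\ge\frac\Delta{1152}.$$

Condition on the algorithm's internal randomness. Queries whose answer is already determined carry no information. For any other query $(t,j)$, let $S$ be the set of indices already excluded for $X_t$. The answer is positive with conditional probability
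$$\vartheta=\frac{P_\sigma(x_j)}{1-\sum_{i\in S}P_\sigma(x_i)}\in\Big[\frac\pi2,\frac12\Big].$$
Flipping $\sigma_i$ changes $\vartheta$ by at most $2\eta\pi$ if $i=j$, by at most $4\eta\pi^2$ if $i\in S$, and not at all otherwise. On the range above, the KL divergence between two Bernoulli laws is at most $4(\vartheta-\vartheta')^2/\pi$. Summed over all $n$ flips, one query therefore contributes at most
$$16\eta^2\pi+64n\eta^2\pi^3\le32\eta^2\pi=\frac1{2T}.$$

By the chain rule, for each $\sigma$, the KL divergences from the law of the transcript to its $n$ flipped versions sum to at most $n/2$. Pinsker's and Jensen's inequalities give $\frac1n\sum_i\mathrm{TV}_i\le\frac12$. The right side of (15) is then at least $\omega^2/8\ge\Delta/9216$.

Taking $L$ large as in Appendix E.2 and applying Proposition 1 gives the bound $\Lambda\Delta/20000$. ∎

## Appendix H. The $\chi^2$ Source Penalty

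With a $\chi^2$ source penalty, the semi-dual is again convex and its minimizer satisfies $\mathbf g^\star\le\rho_2$. Its transport term is
$$\frac{\varepsilon^2}{\rho_1}\int\Psi\Big(\frac{\rho_1}\varepsilon e^{\rho_1/\varepsilon}Z(x,\mathbf g)\Big)\,d\mu(x)$$
(Genans, 2026, Appendix B). Put $U=\frac{\rho_1}\varepsilon Me^{(\rho_1+\rho_2)/\varepsilon}$, and redefine
$$p=1+W(U),\qquad\alpha=\frac1p,\qquad q=\frac1{1-\alpha},\qquad r=\varepsilon p,\qquad C_0=\frac{m\varepsilon W(U)}{\rho_1}.$$
Keep the formulas for $\Lambda,\lambda,u$ and $A$. Then $\mathcal J=\Lambda F-M\rho_2/2$, with
$$f_x(u)=\frac{m\varepsilon^2}{\rho_1\Lambda}\,\Phi\big(\|A(x)\odot u\|_p\big),\qquad\Phi(t)=\Psi(Ut^p).$$

We have $\Phi'(t)=pW(Ut^p)/t$. For $t\in(0,1]$,
$$\frac{d\ln\Phi'}{d\ln t}=\frac p{1+W(Ut^p)}-1\ge0.$$
So $\Phi$ is increasing and convex on $(0,1]$, with $\Phi'\le pW(U)$. Consequently $f_x$ is convex on $(0,1]^n$, and its gradient satisfies $V\ge0$ and $\|V\|_q\le\lambda$.

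These are the only properties of $f_x$ used for the bounds in expectation. Hence Algorithm 1, run with this gradient, satisfies the bounds $28\Lambda\Delta$, $29\Lambda\Psi(\Delta)$ and $800\Lambda\mathcal R$ with the respective offsets. Here $\Delta_\infty$ is read as $\lambda^qT^{1-q}$ for $q\le2$, and as $\lambda^p/T$ for $q>2$. ∎
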